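# SLOWLY BENDING NORMAL MODELS: AN EXACT MINIMAX LOWER BOUND AND THE EXISTENCE OF MAXIMIN PRIORS

Claude

*Autonomous unpublished manuscript*

We consider the estimation, under squared error, of the mean of $N(\theta,\sigma^2I_n)$ when it lies in a nonlinear model of dimension $k$. For a linear model, the value of the game is $k\sigma^2$ and no proper maximin prior exists. We prove that $k\sigma^2$ remains a lower bound, with no remainder term, for every continuous regression function on $\mathbb R^k$ that stays within $\varepsilon_k\sigma$ of a smooth one with Jacobian bounded below and curvature at most $\varepsilon_k/\sigma$. The constant $\varepsilon_k>0$ depends only on $k$. Under the same restriction on bending, the bound also holds for complete non-compact curves and surfaces, and for closed manifolds that carry no metric of positive scalar curvature. It fails for $S^2\times\mathbb R^{k-2}$, however large the sphere. The proof shows that a model easier than the linear one would produce a metric whose scalar curvature is positive in a spectral sense. As an application, consider smooth complete non-compact models with curvature at most $\varepsilon_k/\sigma$ whose image is closed and flat at infinity. For $k\le2$, such a model has a proper maximin prior if and only if it is not affine. This equivalence fails for every $k\ge3$.

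## 1 Introduction

The simplest statistical game with a non-compact parameter space is linear regression with normal errors. Its value is the number of parameters times the noise variance, and Nature has no optimal strategy, because she gains by spreading her prior ever more widely. This paper asks what becomes of these two facts when the model is bent.

The Statistician observes $X=\theta+\sigma Z$, where $Z$ is standard normal in $\mathbb R^n$ and $\theta$ belongs to a known set $\Theta$. We write

$$r(\delta,\theta)=\mathbb E|\delta(X)-\theta|^2,\qquad B(\pi)=\inf_\delta\int r(\delta,\theta)\,d\pi(\theta),\qquad V(\Theta)=\sup_{\pi}B(\pi),$$

where the supremum runs over all probability measures carried by $\Theta$. A probability measure attaining it is a proper maximin prior. The number $V(\Theta)$ is a lower bound for the minimax risk. For closed $\Theta$ the two are equal by Le Cam's minimax theorem; see Corollary 2.4 in Delatte (2026). Our leading case is nonlinear regression, where $\Theta=\mu(\mathbb R^k)$ for a regression function $\mu$.

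Delatte (2026) gives general conditions for the existence of maximin priors and shows that, without tightness, one must rule out the escape of mass to infinity. In his applications, as in Bickel and Collins (1983), the mass is held back by a constraint on Nature. Here Nature is unconstrained, so only the shape of $\Theta$ can hold it back. If $\Theta$ flattens at infinity, escaping mass earns $k\sigma^2$. Existence therefore turns on an exact comparison of $V(\Theta)$ with $k\sigma^2$.

The classical tools do not make this comparison. The information inequality, in the form of Hodges and Lehmann (1951) or of van Trees (see Gill and Levit, 1995), loses a multiple of the squared mean curvature. It thus falls short of $\sigma^2$ even for a large circle. Curvature is known to enter risks at second order; see Efron (1975) and Bates and Watts (1980). Second-order minimax risks are known to be governed by eigenvalue problems; see Bickel (1981). The closest earlier work is Butler and Levit (2007). For a fixed compact smooth model and $\sigma\to0$, they identify the coefficient of $\sigma^4$ as an eigenvalue of a differential operator with a curvature potential. An exact comparison needs the sign of such a term. It also needs an argument without remainder, since the curvature may be arbitrarily small, or may not exist.

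Our main result is Theorem 3.4. There is a constant $\varepsilon_k>0$, independent of $n$ and $\sigma$, with the following property. Let $\mu_0:\mathbb R^k\to\mathbb R^n$ be smooth, with the smallest singular value of $D\mu_0$ bounded away from zero and with second fundamental form of norm at most $\varepsilon_k/\sigma$. Then every continuous $\mu$ with $|\mu-\mu_0|\le\varepsilon_k\sigma$ satisfies

$$V(\mu(\mathbb R^k))\ge k\sigma^2 .$$

The model need not be close to any linear one, since its tangent planes may turn through arbitrary angles. The theorem also covers other parameter manifolds. Some global condition is necessary, because $S^2\times\mathbb R^{k-2}$ is strictly easier than $\mathbb R^k$. The conditions that work are the obstructions to positive scalar curvature that go back to Schoen and Yau (1979) and Gromov and Lawson (1983).

In Section 2, we prove an information inequality in which scalar curvature appears and no derivative of curvature does. It applies to priors obtained by moving the points of an auxiliary manifold against its mean curvature vector. In Section 3, we construct such a manifold for each model. We show that $V(\Theta)\le k\sigma^2$ forces on it an inequality like the one satisfied by stable minimal surfaces, and we deduce Theorem 3.4. For smooth non-compact curves and surfaces, we also find that equality holds only for affine models.

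In Section 4, we return to maximin priors. Theorem 4.2 considers smooth, slowly bending, non-compact models that are closed and flat at infinity. When $k\le2$, any nonlinearity at all creates a unique proper maximin prior. When $k\ge3$, the Stein effect can absorb a small nonlinearity.

The constant $\varepsilon_k$ comes from elliptic estimates and we do not compute it. We do not know whether the restriction on bending can be removed.

## 2 From the information inequality to scalar curvature

Rescaling $\Theta$ by $1/\sigma$ reduces every statement to $\sigma=1$. We take $\sigma=1$ in this section and in all proofs. Constants $C$ depend only on $k$. The remaining notation is in Appendix A.

### 2.1 Two properties of the risk

The first lemma is a form of the inequality of Bhattacharyya (1946) in which the derivatives are taken at a displaced point.

**Lemma 2.1.** *Let $\delta$ be the posterior mean of a prior with bounded support, and let $F(y)=\mathbb E\,\delta(y+Z)$. Let $y=\theta+w$, and let $U_0,U_1,U_2$ be tensors on $\mathbb R^n$ of orders $1,2,3$. For $j\ge0$, put*

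$$T_j=\operatorname{sym}\big(U_0\otimes w^{\otimes j}+j\,U_1\otimes w^{\otimes(j-1)}+j(j-1)\,U_2\otimes w^{\otimes(j-2)}\big).$$

*Then*

$$r(\delta,\theta)\ge2\big\{\langle F(y)-\theta,U_0\rangle+\langle DF(y),U_1\rangle+\langle D^2F(y),U_2\rangle\big\}-\sum_{j\ge0}\frac{|T_j|^2}{j!}.$$

*Proof.* The rule $\delta$ is bounded, and it is a gradient by Tweedie's formula. Hence $F$ is entire and $D^jF$ is a symmetric tensor of order $j+1$. Put $G_0=F(\theta)-\theta$ and $G_j=D^jF(\theta)$ for $j\ge1$. Parseval's identity for Hermite polynomials gives $r(\delta,\theta)=\sum_j|G_j|^2/j!$. By Taylor expansion at $\theta$, the expression in braces equals $\sum_j\langle G_j,T_j\rangle/j!$. Now use $|G_j|^2\ge2\langle G_j,T_j\rangle-|T_j|^2$. □

**Lemma 2.2.** *Let $\Theta^\eta$ be the open $\eta$-neighbourhood of $\Theta$. Then $V(\Theta^\eta)\to V(\Theta)$ as $\eta\to0$.*

*Proof.* Let $\theta'$ have law $\pi'$ on $\Theta^\eta$. Using a countable dense subset of $\Theta$, write $\theta'=\theta+\zeta$ measurably, with $\theta\in\Theta$ and $|\zeta|\le\eta$. Let $\pi$ be the law of $\theta$ and $\delta$ its posterior mean. Since $\delta(\theta+Z)-\theta=Z-\mathbb E[Z\mid\theta+Z]$, this error has fourth moment at most $16\,\mathbb E|Z|^4$. A change of measure and the Cauchy–Schwarz inequality give

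$$\mathbb E|\delta(\theta'+Z)-\theta|^2=\mathbb E\Big[|\delta(\theta+Z)-\theta|^2e^{\langle\zeta,Z\rangle-|\zeta|^2/2}\Big]\le B(\pi)+4\big(\mathbb E|Z|^4\big)^{1/2}\big(e^{\eta^2}-1\big)^{1/2}.$$

Replacing the target $\theta$ by $\theta'$ changes the root mean squared error by at most $\eta$. So $B(\pi')\le V(\Theta)+o(1)$, uniformly in $\pi'$. □

### 2.2 An inequality without derivatives of curvature

Let $y:N\to\mathbb R^n$ be a smooth immersion of a $k$-manifold. In an orthonormal tangent frame $e_1,\dots,e_k$, let $A_{ij}$ be its second fundamental form, which takes values in the normal space. Let $H=\sum_iA_{ii}$ be its mean curvature vector. By the Gauss equation, its scalar curvature is

$$\mathrm{Scal}=|H|^2-|A|^2 .$$

Integrals over $N$ use the metric induced by $y$.

**Proposition 2.3.** *Suppose that to each $x\in N$ is attached, measurably, a random normal vector $w$ with $\mathbb Ew=H(x)$ and $|w|\le\gamma$. For a smooth compactly supported $u\not\equiv0$, let $\pi_u$ be the law of $y(x)-w$ when $x$ has density proportional to $u^2$. If $\gamma$ is small enough, depending only on $k$, then*

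$$(B(\pi_u)-k)\int u^2\ge\int\Big(\tfrac18|A|^2-\mathrm{Scal}-C|A|^4\Big)u^2-\int\big(4+C\gamma^2+C|A|^2\big)|\nabla u|^2. \tag{2.2.1}$$

*Proof.* Let $\delta$ be the posterior mean of $\pi_u$, let $F$ be as in Lemma 2.1, and put $b=F(y)-y$. Derivatives of $F$ are evaluated at $y=y(x)$, and repeated indices are summed. Put

$$P=e_i\otimes e_i,\qquad \mathbf A=e_i\otimes e_j\otimes A_{ij},\qquad E_{ij}=A_{ij}-\langle e_i,e_j\rangle H.$$

We first compute the divergence of the tangent vector field with components

$$W_i=\langle b,e_i\rangle+\langle DF,e_j\otimes E_{ij}\rangle .$$

Work in normal coordinates at a point. By the Codazzi equation, $\partial_iE_{ij}$ has no normal part. Its component along $e_l$ is $-\langle E_{ij},A_{il}\rangle$, which equals $\mathrm{Ric}_{jl}$ by the Gauss equation. On $\{u\ne0\}$, set $v=2\nabla u/u$ and

$$R=\mathrm{Ric}_{jl}\,e_j\otimes e_l+A_{ij}\otimes E_{ij}+v_i\,e_j\otimes E_{ij}.$$

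We obtain $u^{-2}\operatorname{div}(u^2W)=\ell(H)$, where $\ell$ is the affine function

$$\ell(w)=\langle b,w+v\rangle-k+\langle DF,P+R\rangle+\langle D^2F,\mathbf A-P\otimes w\rangle .$$

Next, apply Lemma 2.1 at $\theta=y-w$ with

$$U_0=w+v,\qquad U_1=P+R,\qquad U_2=\mathbf A-P\otimes w .$$

Since $w\perp v$, the expression in braces is $\ell(w)+k+|w|^2$, and $|T_0|^2=|w|^2+|v|^2$. Moreover,

$$T_1=P+\operatorname{sym}\big(R+(w+v)\otimes w\big),$$

$$T_2=2\operatorname{sym}\mathbf A+\operatorname{sym}\big(2R\otimes w+(w+v)\otimes w\otimes w\big).$$

Let $s^2=|A|^2+|w|^2$. We have $|R|\le C|A|(|A|+|v|)$, and we may assume $|w|\le1$. The tensors $T_1-P$ and $T_2-2\operatorname{sym}\mathbf A$ therefore have norm at most $Cs(s+|v|)$. For $j\ge3$, similarly, $|T_j|\le Cj^2s(s+|v|)$.

Every term of $T_1-P$ other than the Ricci tensor has a normal factor, so $\langle P,T_1-P\rangle=\mathrm{Scal}$. The tensor $\operatorname{sym}\mathbf A$ is the average of three mutually orthogonal tensors of norm $|A|$, so $\frac12|2\operatorname{sym}\mathbf A|^2=\frac23|A|^2$. Applying Young's inequality to the cross term in $|T_2|^2$, we get

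$$\sum_j\frac{|T_j|^2}{j!}\le k+|w|^2+|v|^2+2\,\mathrm{Scal}+\tfrac34|A|^2+Cs^2(s^2+|v|^2).$$

Hence

$$r(\delta,y-w)\ge k+2\ell(w)+(1-C\gamma^2)|w|^2-2\,\mathrm{Scal}-\tfrac34|A|^2-C|A|^4-(1+C\gamma^2+C|A|^2)|v|^2 .$$

Finally, average over $w$. We have $\mathbb E\ell(w)=\ell(H)$ and $\mathbb E|w|^2\ge|H|^2$. Since $|H|^2\le k|A|^2$, for small $\gamma$ we also have

$$(1-C\gamma^2)|H|^2\ge\mathrm{Scal}+\tfrac78|A|^2 .$$

Multiply by $u^2$ and integrate. The function $\operatorname{div}(u^2W)$ vanishes on $\{u=0\}$ and has integral zero, so (2.2.1) follows. □

**Remark 2.1.** The tensor $E$ is, up to sign, the divergence-free Newton tensor used by Reilly (1973). Dropping it from $W$ and taking $w=0$ gives the van Trees bound, whose potential is $-|H|^2$. The Newton tensor and the displacement of the prior turn this potential into $-\mathrm{Scal}$ plus a positive multiple of $|A|^2$. That multiple will absorb all the errors.

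## 3 An exact lower bound for slowly bending models

### 3.1 Models and their auxiliary manifolds

**Definition 1** (Slowly Bending Model). Let $N$ be a connected smooth $k$-manifold without boundary. A continuous map $\mu:N\to\mathbb R^n$ is an *$\varepsilon$-model* if there is a smooth immersion $\mu_0:N\to\mathbb R^n$, with complete induced metric $g_0$ and second fundamental form $A_0$, such that

$$\sup_N|A_0|\le\varepsilon/\sigma,\qquad\sup_N|\mu-\mu_0|\le\varepsilon\sigma .$$

We call it a *smooth $\varepsilon$-model* if $\mu=\mu_0$. Its parameter set is $\Theta=\mu(N)$.

Self-intersections are allowed. We use three global conditions on $(N,g_0)$. Each is unchanged when $g_0$ is replaced by a uniformly equivalent metric.

(**L1**) $N$ is non-compact and $k\le2$.

(**L2**) $N$ is spin and admits a proper Lipschitz map of non-zero degree to $\mathbb R^k$.

(**L3**) $N$ is compact and carries no metric of positive scalar curvature.

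If $N=\mathbb R^k$ and the smallest singular value of $D\mu_0$ is bounded away from zero, then $g_0$ is complete and the identity map verifies (**L2**). Statistically, this says that the Fisher information of $\mu_0$ is uniformly positive definite. Condition (**L3**) holds for tori, and so for models with $k$ angular parameters.

To use Proposition 2.3, we need an immersion $y$ for which the points $y-w$ fall on $\Theta$, or arbitrarily near it. The next lemma, proved in Appendix B, provides one. From now on $A$, $H$, $\mathrm{Scal}$ and the $L^2$ norm $\|\cdot\|$ refer to $y$.

**Lemma 3.1.** *Let $\sigma=1$, let $\mu$ be an $\varepsilon$-model with $\varepsilon$ small enough depending only on $k$, and let $0<\eta\le\varepsilon$. There is a smooth immersion $y:N\to\mathbb R^n$, whose metric is within a factor $1+C\varepsilon$ of $g_0$, with the following properties.*

1. *To each $x$ is attached, measurably, a random normal vector $w$ with $\mathbb Ew=H(x)$, $|w|\le C\varepsilon$ and $y(x)-w\in\Theta^\eta$. For a smooth $\varepsilon$-model, one can arrange that $w=H$ and $y-H=\mu\circ\tau$, where $\tau:N\to N$ is smooth and moves points by at most $1$.*

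2. *For every compactly supported Lipschitz function $f$,*
$$\int|A|^2f^2\le C\varepsilon^2\int(f^2+|\nabla f|^2),\qquad\int|A|^4f^2\le C\varepsilon^2\int(|A|^2f^2+|\nabla f|^2).$$

3. *For every such $f$ and every $\rho\in(0,1)$, there is a smooth compactly supported $u$ with*
$$\|u-f\|\le C\rho\|\nabla f\|,\qquad\|\nabla u\|\le(1+C\rho+C\varepsilon)\|\nabla f\|,\qquad\int|A|^2|\nabla u|^2\le C_\rho\varepsilon^2\|\nabla f\|^2 .$$

**Reference.** The equation $y-H\in\Theta$ is one implicit time step of mean curvature flow started from $\Theta$, in the spirit of Almgren, Taylor, and Wang (1993). Parts 2 and 3 replace a pointwise bound on $A$, which the construction does not give when $\mu$ is merely continuous.

### 3.2 A stability inequality

**Proposition 3.2** (Stability). *Let $y$ be as in Lemma 3.1, and let $\Theta'$ be a Borel set containing all the points $y(x)-w$. Suppose that $V(\Theta')\le k-\lambda$ for some $\lambda\in[0,1]$. If $\varepsilon$ is small enough depending only on $k$, then every compactly supported Lipschitz $f$ satisfies*

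$$\int\Big(\frac\lambda2+\frac{|A|^2}{10}\Big)f^2\le\int\Big(4\Big(1+\frac1k\Big)|\nabla f|^2+\mathrm{Scal}\,f^2\Big). \tag{3.2.1}$$

*Proof.* Take $u$ from part 3 of Lemma 3.1. If $u\not\equiv0$, then $B(\pi_u)\le k-\lambda$. Insert this in (2.2.1) with $\gamma=C\varepsilon$. Bound $\int|A|^4u^2$ by part 2 and the gradient terms by part 3. For small $\varepsilon$, this gives

$$\int\Big(\lambda+\frac{|A|^2}{9}-\mathrm{Scal}\Big)u^2\le(4+C\rho+C_\rho\varepsilon)\|\nabla f\|^2 ,$$

which also holds if $u\equiv0$.

It remains to replace $u$ by $f$. Put $d=u-f$. Parts 2 and 3 give

$$\int d^2\le C\rho^2\|\nabla f\|^2,\qquad\int|A|^2d^2\le C\varepsilon^2\|\nabla f\|^2.$$

For the term in $\lambda$, use $u^2\ge f^2/2-d^2$. For the other two terms, use $\big||A|^2/9-\mathrm{Scal}\big|\le(k+1)|A|^2$ together with

$$|u^2-f^2|\le\alpha f^2+(1+1/\alpha)d^2,\qquad\alpha=\frac1{90(k+1)}.$$

We obtain

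$$\int\Big(\frac\lambda2+\frac{|A|^2}{10}-\mathrm{Scal}\Big)f^2\le(4+C\rho+C_\rho\varepsilon)\|\nabla f\|^2 .$$

Choose $\rho$, and then $\varepsilon$, so that $C\rho+C_\rho\varepsilon\le4/k$. □

Apart from the factor $1+1/k$, the right side of (3.2.1) is the energy of Perelman (2002). We now show that our global conditions are incompatible with its positivity. We use three published results.

(**G1**) On a complete spin $k$-manifold with a proper Lipschitz map of non-zero degree to $\mathbb R^k$, zero belongs to the $L^2$ spectrum of the Dirac operator. This is the spectral form of the obstruction of Gromov and Lawson (1983). The coarse index of the operator is sent by the map to a non-zero class, and it vanishes if the operator is invertible. See Roe (1996) and Chapter 12 in Higson and Roe (2000).

(**G2**) Consider a complete non-compact surface with Gauss curvature $K$. Let $a>1/4$ and let $Q\ge0$ be continuous. If $\int Qf^2\le\int(|\nabla f|^2+aKf^2)$ for all compactly supported Lipschitz $f$, then the surface has finite topology and at most quadratic area growth, and $\int Q<\infty$. See Bérard and Castillon (2014).

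(**G3**) A complete oriented non-compact surface immersed in $\mathbb R^n$ with $\int|A|^2<\infty$ satisfies $\int K=2\pi(\chi-\sum_id_i)$. Here $\chi$ is its Euler characteristic and the integers $d_i\ge1$ are the multiplicities of its ends. See White (1987) and Müller and Šverák (1995).

**Lemma 3.3.** *Let $y:N\to\mathbb R^n$ be a complete smooth immersion satisfying (3.2.1) with $\lambda\ge0$. Under (**L1**), $\lambda=0$ and $A\equiv0$; we assume here that $N$ is orientable. Under (**L2**), $\lambda=0$. Condition (**L3**) cannot hold.*

*Proof.* Put $Q=\lambda/2+|A|^2/10$.

Assume (**L1**). If $k=1$, then $N$ is isometric to the line and $\mathrm{Scal}=0$. Slowly varying cutoffs give $Q\equiv0$. If $k=2$, the right side of (3.2.1) is $6\int(|\nabla f|^2+\frac13Kf^2)$. By (**G2**), $Q$ is integrable, and hence so is $K$. Quadratic area growth provides logarithmic cutoffs $0\le f_j\le1$ with $f_j\to1$ and $\|\nabla f_j\|\to0$. So $\int Q\le2\int K$. Since $\chi\le1$, (**G3**) gives $\int K\le0$, and $Q\equiv0$.

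Assume (**L2**), and let $\mathcal D$ be the Dirac operator. For a smooth compactly supported spinor $\psi$ and any orthonormal frame,

$$e_1\cdot\nabla_1\psi=\mathcal D\psi-\sum_{i\ge2}e_i\cdot\nabla_i\psi .$$

Hence $|\nabla_1\psi|^2\le k\big(|\mathcal D\psi|^2+\sum_{i\ge2}|\nabla_i\psi|^2\big)$. Taking $e_1$ along $\nabla|\psi|$, we get almost everywhere

$$\Big(1+\frac1k\Big)\big|\nabla|\psi|\big|^2\le|\nabla\psi|^2+|\mathcal D\psi|^2 .$$

The Lichnerowicz formula states that $4\int|\mathcal D\psi|^2=\int(4|\nabla\psi|^2+\mathrm{Scal}\,|\psi|^2)$. With $f=|\psi|$, inequality (3.2.1) therefore gives $\lambda\|\psi\|^2\le16\|\mathcal D\psi\|^2$. The operator $\mathcal D$ is essentially self-adjoint by completeness. So (**G1**) forces $\lambda=0$.

Suppose finally that $N$ is compact. Then $A\not\equiv0$. If $k\le2$, the choice $f=1$ gives $\int\mathrm{Scal}>0$. So $N$ is the sphere or the projective plane, and (**L3**) fails. If $k\ge3$, let $f>0$ be the first eigenfunction of the conformal Laplacian $-4\frac{k-1}{k-2}\Delta+\mathrm{Scal}$. Since $\frac{k-1}{k-2}\ge1+\frac1k$, its eigenvalue is positive by (3.2.1). Multiplying the metric by $f^{4/(k-2)}$ then gives positive scalar curvature, and (**L3**) fails again. □

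**Reference.** The argument for surfaces follows the pattern of the theorem of Fischer-Colbrie and Schoen (1980) on stable minimal surfaces. The pointwise spinor inequality is a weak form of the refined Kato inequality.

### 3.3 The lower bound

**Theorem 3.4** (Exact Lower Bound). *For every $k\ge1$ there is $\varepsilon_k>0$ such that the following holds for all $n$ and $\sigma$. If $\mu$ is an $\varepsilon_k$-model satisfying (**L1**), (**L2**) or (**L3**), then*

$$V(\Theta)\ge k\sigma^2 .$$

*If $\mu$ is a smooth $\varepsilon_k$-model satisfying (**L1**) or (**L3**), then equality holds if and only if $\Theta$ is an affine subspace.*

*Proof.* Under (**L1**), we may replace a non-orientable $N$ by its oriented double cover, which does not change $\Theta$.

Suppose that $V(\Theta)<k$. By Lemma 2.2, there are $\eta\in(0,\varepsilon_k]$ and $\lambda\in(0,1]$ with $V(\Theta^\eta)\le k-\lambda$. Take $y$ from Lemma 3.1. Its metric is complete and satisfies the same global condition as $g_0$. Proposition 3.2 with $\Theta'=\Theta^\eta$ gives (3.2.1) with $\lambda>0$, contrary to Lemma 3.3.

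Now let the model be smooth and suppose that $V(\Theta)=k$. Take $y$ with $y-H=\mu\circ\tau$. Proposition 3.2 applies with $\Theta'=\Theta$ and $\lambda=0$. By Lemma 3.3, this is impossible under (**L3**), and it gives $A\equiv0$ under (**L1**).

In the latter case $y(N)$ is an affine $k$-plane, by completeness, and $y=\mu\circ\tau$. Since $y$ is an immersion, $\tau$ is a local diffeomorphism. It is also proper, because it moves points by a bounded distance. Its image is thus open and closed, so $\Theta=y(N)$. Conversely, an affine $k$-plane has value $k$. □

For graphs, the hypothesis becomes a bound on second differences at the scale of the noise. The slope is unrestricted.

**Corollary 3.5.** *There is $c_k>0$ with the following property. If $f:\mathbb R^k\to\mathbb R^{n-k}$ is continuous and*

$$|f(t+s)+f(t-s)-2f(t)|\le c_k\sigma\qquad\text{for all }t\text{ and all }|s|\le\sigma,$$

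*then its graph $\Theta$ satisfies $V(\Theta)\ge k\sigma^2$. In particular, this holds at every noise level if $f$ has Lipschitz constant at most $c_k/2$.*

*Proof.* Let $\varphi$ be a smooth even probability density on the unit ball, and let $f_0=f*\varphi$. Then $f_0-f$ and $D^2f_0$ are the integrals of the second difference against $\varphi/2$ and $D^2\varphi/2$. Both are bounded by $Cc_k$. The immersion $\mu_0(t)=(t,f_0(t))$ has $|A_0|\le|D^2f_0|$, and its metric dominates the Euclidean one. Theorem 3.4 applies with (**L2**). □

**Remark 3.1.** The global condition cannot be omitted. Let $\sigma=1$ and $\Theta=S^2_R\times\mathbb R^{k-2}$, where $S_R^2\subset\mathbb R^3$ has radius $R\ge1$. For the first three coordinates, let $c$ be the mean cosine of the angle between $X$ and $\theta$. Differentiating $\mathbb E|X|=(R+R^{-1})(2\Phi(R)-1)+2\phi(R)$ in $R$ gives

$$c=(1-R^{-2})(2\Phi(R)-1)+2\phi(R)/R\ge1-R^{-2}.$$

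The rule $cRX/|X|$ has risk $R^2(1-c^2)\le2-R^{-2}$ on the sphere. Hence $V(\Theta)\le k-R^{-2}$, although $\Theta$ is complete and its curvature is as small as we please.

## 4 Applications: proper maximin priors when Nature is unconstrained

### 4.1 An existence condition

Call a closed set $\Theta$ *flat at infinity* if, whenever $\theta_j\in\Theta$ and $|\theta_j|\to\infty$, a subsequence of the sets $\Theta-\theta_j$ converges locally in the Hausdorff sense to a $k$-dimensional linear subspace.

**Proposition 4.1.** *If $\Theta$ is closed and flat at infinity, and $V(\Theta)>k\sigma^2$, then there is a unique proper maximin prior.*

*Proof.* Let $\delta_\infty(x)$ be a measurable choice of a nearest point to $x$ in $\Theta$. For $\theta\in\Theta$, we have $|\delta_\infty(\theta+Z)-\theta|\le2|Z|$. If $\Theta-\theta_j$ converges to a subspace, then $\delta_\infty(\theta_j+Z)-\theta_j$ converges to the projection of $Z$ on that subspace. By dominated convergence, $r(\delta_\infty,\theta)\to k$ as $|\theta|\to\infty$ in $\Theta$.

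Take a maximizing sequence $\pi_j$ converging vaguely to a measure $\pi$ of mass $m\le1$. Let $\delta_\pi$ be the posterior mean of $\pi$, or zero if $m=0$. Define $\delta_R$ to be $\delta_\pi$ on $\{|x|\le R\}$ and $\delta_\infty$ elsewhere. The function $r(\delta_R,\cdot)-k$ is continuous on $\Theta$ and vanishes at infinity. Hence

$$V(\Theta)=\lim_jB(\pi_j)\le k+\int\big(r(\delta_R,\theta)-k\big)\,d\pi(\theta).$$

The loss of $\delta_R$ is at most the sum of the losses of $\delta_\pi$ and $\delta_\infty$, both of which are integrable. Letting $R\to\infty$ gives

$$V(\Theta)\le B(\pi)+k(1-m)\le mV(\Theta)+k(1-m).$$

Since $V(\Theta)>k$, we conclude that $m=1$ and $B(\pi)=V(\Theta)$.

If two priors are maximin, the Bayes rule of their average is Bayes for both. They then have the same posterior mean, and so the same marginal density by Tweedie's formula. Gaussian convolution is injective, so the priors coincide. □

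**Reference.** The proof adapts Propositions 4.3 and 4.7 in Delatte (2026), where missing mass is valued at the linear minimax risk. The use of a strict inequality against the problem at infinity is the principle of Lions (1984).

### 4.2 Curves, surfaces and higher dimensions

**Theorem 4.2** (Existence).

1. *Let $k\le2$, and let $\mu$ be a smooth $\varepsilon_k$-model with $N$ non-compact. Suppose that $\Theta$ is closed and flat at infinity. Then a proper maximin prior exists if and only if $\Theta$ is not an affine subspace. When it exists, it is unique.*

2. *For every $k\ge3$ and $\varepsilon>0$, there is a smooth $\varepsilon$-model satisfying (**L2**) whose parameter set is closed, flat at infinity and not affine, and has no proper maximin prior.*

*Proof.* For part 1, suppose that $\Theta$ is not affine. Then $V(\Theta)>k$ by Theorem 3.4, and Proposition 4.1 applies. If $\Theta$ is affine, sufficiency reduces the problem to $\Theta=\mathbb R^k$. Brown's identity then expresses $k-B(\pi)$ as the Fisher information of the marginal density, which is positive. So no prior attains $V(\Theta)=k$.

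For part 2, let $\mu(t)=(t,\alpha f(t))$, where $f\not\equiv0$ is smooth, real-valued and compactly supported. Estimate the first $k$ coordinates by the James–Stein rule, and the last by zero. The risk is $r_{JS}(t)+\alpha^2f(t)^2$. The function $r_{JS}$ is continuous and everywhere smaller than $k$. So for small $\alpha>0$ the total risk is everywhere smaller than $k$, and $B(\pi)<k$ for every proper prior. On the other hand, $\Theta$ contains flat $k$-dimensional balls of every radius, so $V(\Theta)\ge k$. The curvature tends to zero with $\alpha$. □

**Remark 4.1.** The parabola $\{(t,at^2):t\in\mathbb R\}$ and the paraboloid $\{(t,a|t|^2):t\in\mathbb R^2\}$ have proper maximin priors whenever $|a|\sigma$ is positive and small enough. They have none at $a=0$. In neither case is the set of priors tight.

**Remark 4.2.** Part 1 has an analogue in mathematical physics, where bending a waveguide or a layer creates a bound state. See Exner and Šeba (1989) and Duclos, Exner, and Krejčiřík (2001). That analogy suggested the statement.

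# Appendices

## Appendix A Notation and conventions

Vectors and tensors carry the Euclidean norm, so that $|A|^2=\sum_{i,j}|A_{ij}|^2$. The operator $\operatorname{sym}$ averages a tensor over all permutations of its indices. A term with coefficient zero is omitted, even if it contains a negative tensor power.

For an immersion $y$, $A_{ij}$ is the normal part of $\partial_i\partial_jy$. Thus $H=\Delta y$ points inward on a sphere. We identify $P=\sum_ie_i\otimes e_i$ with the projection on the tangent space and write $P^\perp=I-P$.

The Bayes risk of a finite measure is defined by the same formula as for a probability measure, so it is homogeneous of degree one. The standard normal density and distribution function are $\phi$ and $\Phi$. The constant $C_\rho$ depends only on $k$ and $\rho$.

We apply scalar elliptic estimates to vector-valued functions. To do so, pair the function with a standard Gaussian vector, raise the scalar estimate to the appropriate power, and take expectations. The resulting constants do not depend on $n$.

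## Appendix B Proof of Lemma 3.1

**Charts.** Let $P_0(x)$ be the tangent projection of $\mu_0$. Since $g_0$ is complete and $|A_0|\le\varepsilon$, a neighbourhood of each $x$ is mapped by $\mu_0$ onto a graph over the ball of radius $10$ in the tangent plane at $x$. The graph function and its gradient vanish at the centre, and its second derivatives are bounded by $C\varepsilon$.

We use the coordinate $t$ on this plane and write $B_r(x)$ for the coordinate balls. In these charts, $g_0$ is within $C\varepsilon$ of the Euclidean metric and its Christoffel symbols are bounded by $C\varepsilon$. The transition maps have uniformly bounded first and second derivatives.

**The random normal vector.** Fix $L\ge1$, to be chosen below, and take $\varepsilon$ small depending on $k$ and $L$. Consider triples $(x,z,P)$, where $P$ is an orthogonal projection of rank $k$ and

$$|z-\mu_0(x)|+|P-P_0(x)|<CL\varepsilon .$$

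On $B_1(x)$, the map $t\mapsto P_0(x)P(\mu(t)-z)$ is within $CL\varepsilon$ of the identity. By Brouwer's theorem, it vanishes at some point of $B_{1/2}(x)$. Since $P_0(x)$ is injective on the range of $P$, the vector $P(\mu-z)$ vanishes there as well.

Choose a smooth $\chi\ge0$ on $N\times N$, equal to $1$ on pairs at distance at most $2/3$ and to $0$ on pairs at distance at least $3/4$. Choose a smooth $\varphi\ge0$ with $\varphi(0)>0$ that vanishes on $[1/2,\infty)$. Draw $x'$ with density proportional to

$$\chi(x,x')\,\varphi\big(|P(\mu(x')-z)|^2/\eta^2\big)$$

with respect to the volume of $g_0$. The normalizing constant is positive by the previous paragraph and the continuity of $\mu$. Set

$$w=P^\perp(z-\mu(x')),\qquad m(x,z,P)=\mathbb Ew .$$

Then $z-w$ is within distance less than $\eta$ of $\mu(x')$, so $z-w\in\Theta^\eta$. The function $m$ is smooth, by differentiation under the integral.

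For a smooth $\varepsilon$-model, take instead for $x'$ the unique zero of $P(\mu-z)$ in $B_{1/2}(x)$. It depends smoothly on $(x,z,P)$ by the implicit function theorem, and $z-w=\mu(x')$.

In both cases the coordinate of $x'$ has size at most $CL\varepsilon$. Therefore $|P^\perp(\mu_0(x')-\mu_0(x))|\le CL^2\varepsilon^2$, and

$$|w-P^\perp(z-\mu_0(x))|\le\varepsilon+CL^2\varepsilon^2\le2\varepsilon . \tag{B.1}$$

**The immersion.** We look for $y=\mu_0+h$ solving

$$g^{ij}\nabla_i\nabla_jy=Ph+m(x,y,P). \tag{B.2}$$

Here $g$ and $P$ are the metric and tangent projection of $y$, while $\nabla$ is the connection of $g_0$. The normal part of (B.2) is $H=m$, which is the required identity. The tangential part only fixes the parametrization. We rewrite the equation as

$$h-g^{ij}\nabla_i\nabla_jh=S_h,\qquad S_h:=g^{ij}(A_0)_{ij}-\big(m(x,y,P)-P^\perp h\big).$$

Let $\mathcal K$ be the set of $h$ whose $C^{1,1/2}$ norm is at most $L\varepsilon$ on every $B_1(x)$. It is convex, and compact in $C^1_{\rm loc}$. For $h\in\mathcal K$, the map $y$ is an immersion and $m(x,y,P)$ is defined. In every chart, the coefficients $g^{ij}$ are within $CL\varepsilon$ of the identity in $C^{0,1/2}$. By (B.1), $|S_h|\le C\varepsilon$, with $C$ independent of $L$.

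Freeze $g$ and $S_h$, and consider the linear equation

$$\tilde h-g^{ij}\nabla_i\nabla_j\tilde h=S_h .$$

It has a solution with $|\tilde h|\le C\varepsilon$. This follows from the maximum principle, after exhausting $N$ by Dirichlet problems if $N$ is not compact.

The bounded solution is unique. Indeed, suppose that a bounded scalar solution of the homogeneous equation had supremum $s>0$. For a small $c>0$ depending only on $k$, the function $s(1-c+c|t|^2)$ is a supersolution on each $B_1(x)$. By comparison, the solution would be at most $(1-c)s$ at every $x$, which is impossible.

Let $q=4k+4$. The interior estimate of Theorem 9.11 in Gilbarg and Trudinger (2001) and the Sobolev embedding give

$$\|\tilde h\|_{W^{2,q}(B_5(x))}+\|\tilde h\|_{C^{1,1/2}(B_5(x))}\le C_1\varepsilon ,$$

where $C_1$ does not depend on $L$ once $L\varepsilon$ is small. Take $L=\max(C_1,1)$. Then $h\mapsto\tilde h$ maps $\mathcal K$ into itself. It is continuous in $C^1_{\rm loc}$ by these bounds and uniqueness. The Schauder–Tychonoff theorem gives a fixed point.

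The fixed point is smooth by Schauder regularity, since $m$ and $\mu_0$ are smooth. Its metric is within a factor $1+C\varepsilon$ of $g_0$, and (B.1) gives $|w|\le C\varepsilon$. This proves part 1, with $\tau(x)=x'$ in the smooth case.

**Local curvature bounds.** Since $A_{ij}=P^\perp\nabla_i\nabla_jy$, we have

$$\|A\|_{L^q(B_5(x))}\le C\varepsilon . \tag{B.3}$$

We claim also that

$$\int_{B_1(x)}|A|^4\le C\varepsilon^2\int_{B_4(x)}|A|^2 . \tag{B.4}$$

Write $y$ on $B_4(x)$ as the graph of a function $\psi$ over the tangent plane of $\mu_0$ at $x$. Its domain contains the disc $D_3$ of radius $3$, and $y(B_1(x))$ lies over $D_2$. Its $C^{1,1/2}$ norm is at most $C\varepsilon$. The quantity $|D^2\psi|$ is comparable to $|A|$, and in these coordinates $|g^{ij}\partial_i\partial_j\psi|\le C|H|$.

Subtract from $\psi$ its best affine approximation in $L^2(D_3)$. The interior $W^{2,4}$ estimate, with the $L^2$ norm of the solution on the right, and Poincaré's inequality then give

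$$\|D^2\psi\|_{L^4(D_2)}\le C\|H\|_{L^4(D_3)}+C\|D^2\psi\|_{L^2(D_3)} .$$

Now $|H|\le C\varepsilon$ by part 1, and $|H|^2\le k|A|^2$. Also $\int_{B_4(x)}|A|^2\le C\varepsilon^2$ by (B.3). Taking fourth powers proves (B.4).

**Proof of part 2.** Take a maximal $1/4$-separated set $\{x_l\}$. The balls $B_{1/2}(x_l)$ cover $N$, and the balls $B_5(x_l)$ have overlap at most $C$. We write $B_r$ for $B_r(x_l)$. Hölder's inequality, (B.3) and the embedding of $W^{1,2}$ in $L^{2+2/k}$ give

$$\int_{B_4}|A|^{2j}f^2\le C\varepsilon^{2j}\int_{B_4}(f^2+|\nabla f|^2),\qquad j=1,2. \tag{B.5}$$

Summing over $l$ with $j=1$ gives the first inequality of part 2.

For the second, let $\bar f$ be the mean of $f$ on $B_4$. Apply (B.5) and Poincaré's inequality to $f-\bar f$, and use (B.4). This gives

$$\int_{B_1}|A|^4f^2\le C\varepsilon^2\bar f^2\int_{B_4}|A|^2+C\varepsilon^4\int_{B_4}|\nabla f|^2\le C\varepsilon^2\int_{B_4}\big(|A|^2f^2+|\nabla f|^2\big).$$

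Summing over $l$ completes part 2.

**Proof of part 3.** Take a smooth partition of unity $\chi_l$ with $\chi_l$ supported in $B_1(x_l)$ and $|\nabla\chi_l|\le C$. Let $f_l$ be the mollification of $f$ at scale $\rho$ in the chart at $x_l$, and put $u=\sum_l\chi_lf_l$. We have

$$\|f_l-f\|_{L^2(B_1)}\le C\rho\|\nabla f\|_{L^2(B_2)},$$

which gives the bound on $\|u-f\|$. Next,

$$\nabla u=\sum_l\chi_l\nabla f_l+\sum_l(f_l-f)\nabla\chi_l .$$

The second sum has norm at most $C\rho\|\nabla f\|$. For the first, apply Jensen's inequality to the partition of unity and to the mollifier, and move the mollifier onto $\chi_l$. The mollified functions $\chi_l$ sum to at most $1+C\rho$. The squared norm of the first sum is therefore at most $(1+C\varepsilon)(1+C\rho)\|\nabla f\|^2$. This gives the bound on $\|\nabla u\|$.

Finally, $\nabla u$ is unchanged when a constant is subtracted from $f$. Poincaré's inequality thus yields

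$$\sup_{B_1}|\nabla u|^2\le C_\rho\int_{B_4}|\nabla f|^2 .$$

Multiply by $\int_{B_1}|A|^2\le C\varepsilon^2$ and sum over $l$ to obtain the last bound. □
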